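\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\II}{\mathsf{I}}

\title{\LARGE \bf Data rates for incrementally stable observers\\
of nonlinear systems under disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the data rate needed by a remote observer that is incrementally stable: restarted at any time from any internal state, it must have error at most $\beta(t)+\eps$ after $t$ steps, where $\beta(t)\to0$. The plant is a discrete-time Lipschitz system on a compact set with disturbances of size at most $\eps/8$, and the channel is noiseless and has no feedback. We prove that the minimal rate stays bounded as $\eps\to0$ for some $\beta$ if and only if the topological entropy $h$ is zero. For $C^\infty$ plants and log-convex subexponential $\beta$, the minimal rate is $(h+o(1))N_\beta(\eps)$, where $N_\beta$ is an explicit iteration count, asymptotic to $\log^*(1/\eps)$ for polynomial $\beta$. For exponential $\beta$ and $h>0$, the rate has order $\log\log(1/\eps)$. We find its exact constant for conformal expanding maps, and for hyperbolic sets with one unstable direction whose stable directions contract faster than $\beta$ decays.
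\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

A remote observer can follow a nonlinear system over a digital channel once the capacity exceeds an entropy of the system. The threshold is the topological entropy $h$ when a small fixed error is tolerated \cite{savkin,mp16,ky}, the estimation entropy when the error must decay exponentially \cite{lm}, and the restoration entropy when it must stay proportional to the initial error \cite{mp19}. For Lipschitz systems on compact sets these numbers are finite, so one finite capacity serves every accuracy. Systems with unknown inputs are treated by Sibai and Mitra \cite{sm} and by Chong \cite{chong}. The latter builds estimation entropies on incremental stability, with a prescribed decay $\beta$ and accuracy $\eps$, and raises the question of the corresponding minimal data rates.

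The convergent estimators of \cite{lm,chong} interpret each symbol relative to a box computed from all earlier symbols. A decoder that reboots, suffers an outage or joins late does not know this box. Block codes for a fixed accuracy do recover, but after a delay that grows as $\eps\to0$. A classical observer has neither defect. It converges uniformly from arbitrary initial estimates \cite{sw}, so any two copies of it approach each other. We ask what data rate is needed to keep this property, that is, to make the \emph{observer} incrementally practically stable with prescribed $\beta$ and $\eps$.

Let $R(\beta,\eps)$ be this rate for a discrete-time Lipschitz plant on a compact set, with disturbances of size at most $\eps/8$ and a noiseless channel without feedback. We prove the following as $\eps\to0$.
\begin{enumerate}
\item If $h>0$, then $R(\beta,\eps)\to\infty$ for every $\beta$, however slow, even without disturbances. If $h=0$, the rate is bounded for a suitable $\beta$.
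\item If the plant is $C^\infty$ and $\beta$ is log-convex and subexponential, then
\[
R(\beta,\eps)=(h+o(1))\,N_\beta(\eps).
\]
Here $N_\beta(\eps)$ counts the iterations of $t\mapsto\log(1/\beta(t))$ that bring $\log(1/\eps)$ below a constant. No hyperbolicity is assumed.
\item If $\beta(t)=c2^{-\alpha t}$ and $h>0$, then $R(\beta,\eps)$ has order $\log\log(1/\eps)$. For conformal expanding maps, and for hyperbolic sets with one unstable direction and contraction exponent larger than $\alpha$, the constant is
\[
\sup_\mu \frac{h_\mu}{\log(1+\lambda_\mu/\alpha)},
\]
where $h_\mu$ and $\lambda_\mu$ are the entropy and the positive Lyapunov exponent of the ergodic measure $\mu$.
\end{enumerate}

The doubling map $x\mapsto2x \bmod 1$ shows the mechanism. An observer that has listened for $\ell$ steps must know about $\log(1/\beta(\ell))$ binary digits of the state. The encoder does not know when listening began, so it repeats each digit as the digit travels towards the binary point. The rate is then the entropy times the number of repetitions. Our converse shows that coding digits jointly cannot improve the leading term.

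Mismatched initialisation of encoder and decoder was studied for the stabilisation of linear plants in \cite{kn,gn}. Our methods are closer to two other lines of work. The first concerns sending a fixed file to receivers that hear only part of the transmission, as in harmonic broadcasting \cite{jt,es} and priority encoding \cite{pet}. From there we take the use of layers, and the idea of conditioning on one message at a time while comparing entropies of windows of different lengths \cite{pet,jml}. Here the source is never exhausted and the urgency of each message changes with time, which calls for a comparison of non-uniform families of windows. The second line is the theory of symbolic extensions \cite{bff,bd}, whose decoders may also read future symbols. With such decoders, $C^\infty$ systems need no rate beyond $h$ \cite{bff}, so causality is essential to our results. The case $\eps=0$ of the first result is akin to the Rokhlin--Sinai theorem, by which the remote past of a finite-alphabet process carries no entropy \cite{rs}, and to the symbolic coding of zero-entropy systems \cite{bff}. We know of no earlier form of the second and third results.

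Section \ref{sec:prelim} fixes notation, Section \ref{sec:problem} states the problem, and Section \ref{sec:index} introduces $N_\beta$. The components of our encoders are described in Section \ref{sec:layers}. The main theorems are in Section \ref{sec:bounds}, and Section \ref{sec:algo} gives the algorithm that attains the exact exponential constant. Section \ref{sec:conclude} lists what remains open. The Appendix contains the proofs.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
\begin{itemize}
\item Logarithms have base $2$, and $\log^*y$ is the number of logarithms needed to bring $y$ to at most $1$. We write $\Lambda:=\log(1/\eps)$.
\item We use $|\cdot|$ for the infinity norm of a vector, the cardinality of a set and the length of a word.
\item Time intervals consist of integers, and $q_I:=(q_t)_{t\in I}$. A \emph{block} is an interval $[iT,(i+1)T)$ with $i\ge0$ an integer and $T\in\{1,2,4,\dots\}$.
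\item Shannon entropy and mutual information are denoted by $\HH$ and $\II$.
\item The $k$-th iterate of a map $f$ is $f^k$, and $S_k\varphi:=\sum_{j<k}\varphi\circ f^j$.
\end{itemize}

\subsection{Entropy}
Let $f:K\to K$ be continuous on a compact set $K\subset\mathbb R^n$. A set $S\subset K$ is \emph{$(T,\rho)$-spanning} if for each $x\in K$ some $y\in S$ satisfies $|f^t(x)-f^t(y)|\le\rho$ for $0\le t<T$. It is \emph{$(T,\rho)$-separated} if no two of its points are related in this way. With $r(T,\rho)$ the least size of a spanning set, the topological entropy is
\[
h:=\sup_{\rho>0}\limsup_{T\to\infty}\tfrac1T\log r(T,\rho).
\]
Let $h_\mu$ be the entropy of an invariant probability measure $\mu$, and let $\mathcal E$ be the set of ergodic ones. We use three standard facts \cite[Chs.~8, 9]{walters}. First, $h=\sup_{\mu\in\mathcal E}h_\mu$. Second, $h_\mu$ is the supremum of the entropy rates of finite partitions of $K$ with $\mu$-null boundaries. Third, for continuous $\omega:K\to\mathbb R$ and any $(T,\rho)$-separated sets $E_T$,
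\begin{equation}\label{eq:vp}
\limsup_{T\to\infty}\frac1T\log\!\sum_{x\in E_T}\!2^{S_T\omega(x)}
\le\sup_{\mu\in\mathcal E}\Big(h_\mu+\!\int\!\omega\,d\mu\Big).
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem formulation}\label{sec:problem}
Throughout, $K\subset\mathbb R^n$ is compact with diameter $\Delta>0$, and $f:K\to K$ has Lipschitz constant $L\ge2$. We call $f$ \emph{smooth} if it extends to a $C^\infty$ map near $K$. The plant is
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t)+d_t,\qquad |d_t|\le\delta,
\end{equation}
and a \emph{solution} is any sequence $(x_t)_{t\ge0}$ in $K$ that satisfies \eqref{eq:sys}. This covers the samples of a disturbed differential equation with a compact forward invariant set. By induction,
\begin{equation}\label{eq:drift}
|x_{t+k}-f^k(x_t)|\le\delta L^k .
\end{equation}

At time $t$ the encoder sends a symbol $q_t$ from a finite alphabet $Q$. The symbol is a Borel function of $t$ and $x_0,\dots,x_t$. The observer is a system
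\begin{equation}\label{eq:obs}
z_{t+1}=\mathcal F_t(z_t,q_t),\qquad \hat x_t=\mathcal G_t(z_t)\in\mathbb R^n,
\end{equation}
on an arbitrary nonempty set $Z$. Let $\hat x(t;s,z)$ be its output at time $t$ when $z_s=z$. A \emph{profile} is a non-increasing function $\beta:[0,\infty)\to(0,\infty)$ with $\beta(0)\ge\Delta$ and $\beta(t)\to0$.

\begin{defn}\label{def:scheme}
Let $\beta$ be a profile and $\eps\ge0$. An encoder and an observer form a \emph{$(\beta,\eps)$-scheme} if
\begin{equation}\label{eq:goal}
|x_t-\hat x(t;s,z)|\le\beta(t-s)+\eps
\end{equation}
for every solution, all $t\ge s\ge0$ and all $z\in Z$. The \emph{minimal data rate} $R(\beta,\eps)$ is the least value of $\log|Q|$ over such schemes, and is $\infty$ if there is none. \hfill$\Box$
\end{defn}

We always assume $0\le\delta\le\eps/8$. All results hold uniformly in this range, so $\delta$ is omitted from the notation. The lower bounds use only undisturbed solutions. The upper bounds use time-invariant observers, which need no clock.

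\begin{rem}
Property \eqref{eq:goal} implies the incremental practical stability estimate
\[
|\hat x(t;s,z)-\hat x(t;s,z')|\le2\beta(t-s)+2\eps
\]
along every transmitted sequence. Conversely, such an estimate and convergence from one initial state at time $0$ together imply \eqref{eq:goal}, up to a constant factor. Our lower bounds also cover $K$-valued observers whose error after any restart is at most $\bar\beta(|x_s-\hat x_s|,t-s)+\eps$ with $\bar\beta$ of class $\mathcal{KL}$: take $\beta\ge\bar\beta(\Delta,\cdot)$. Our upper bounds guarantee \eqref{eq:goal} only, with no improvement for small initial errors. \hfill$\Box$
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Repetition index}\label{sec:index}
Put $g(t):=\log(1/\beta(t))$, the precision in bits that is due after $t$ steps.

\begin{assum}\label{as:beta}
The function $g$ is continuous and concave.
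\end{assum}

Then $g$ is strictly increasing and unbounded, and its inverse $G$ is convex on $[g(0),\infty)$. We call $\beta$ \emph{subexponential} if $g(t)/t\to0$.

\begin{defn}
Let $\beta$ be subexponential and satisfy Assumption \ref{as:beta}. Fix $t_0>0$ such that $g(t)\le t/2$ for $t\ge t_0$, and let $\nu(k):=\min\{j\ge0: g^j(k)\le t_0\}$. The \emph{repetition index} is $N_\beta(\eps):=\nu(\Lambda)$. \hfill$\Box$
\end{defn}

The index tends to infinity as $\eps\to0$, and another choice of $t_0$ changes it by a bounded amount. Its growth is also insensitive to constants in the iteration.

\begin{lem}[iteration]\label{lem:iter}
Let $\beta$ be subexponential and satisfy Assumption \ref{as:beta}. Suppose that $k_j\uparrow\infty$ and that, for some $C\ge1$ and all large $j$,
\[
G(k_j/C)/C\le k_{j+1}\le C\,G(Ck_j).
\]
Then $|\{j:k_j\le c\Lambda\}|=(1+o(1))N_\beta(\eps)$ for each $c>0$. \hfill$\Box$
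\end{lem}

For $\beta(t)=c(1+t)^{-p}$, the sequence $k_{j+1}=2^{k_j}$ gives $N_\beta(\eps)\sim\log^*(1/\eps)$. For $\beta(t)=c2^{-t^\kappa}$ with $0<\kappa<1$, the sequence $k_{j+1}=k_j^{1/\kappa}$ gives $N_\beta(\eps)\sim\log\log\Lambda/\log(1/\kappa)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Construction of layered encoders}\label{sec:layers}
A \emph{window} is an interval $[s,t)$ with $s\ge0$, and its \emph{word} is $q_{[s,t)}$. An encoder has \emph{resolution $\rho$ at length $\ell$} if $|x_t-x'_{t'}|\le\rho$ whenever solutions $x$ and $x'$ produce the same word on $[t-\ell,t)$ and $[t'-\ell,t')$, respectively.

\begin{lem}[observer]\label{lem:obs}
An encoder with resolution $\beta(\ell)+\eps$ at every length $\ell\ge1$ forms a $(\beta,\eps)$-scheme with some time-invariant observer. \hfill$\Box$
\end{lem}

\begin{lem}[multiplexing]\label{lem:mux}
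For every block $I$, let a binary message $m_I$ be computed from the states up to time $\min I$, in a prefix-free code that depends only on $|I|$. The code may consist of the empty word. Suppose that an integer $B$ satisfies
\begin{equation}\label{eq:load}
\textstyle\sum_{\text{blocks }I'\subseteq I}|m_{I'}|\le B|I|
\end{equation}
for all blocks $I$ and all solutions. Then there is an encoder with $B+1$ bits per step with the following property. The word of a window determines the messages of its blocks of length one. If the window has length at least $2T$, with $T$ a power of two, the word also determines its position modulo $T$ and the messages of its blocks of length $T$. \hfill$\Box$
\end{lem}

A \emph{layer} attaches a message of fixed length to each block of a given length $T$. Its \emph{cost} is the message length divided by $T$. Messages for the same block are concatenated. By Lemma \ref{lem:mux}, layers of total cost $B$ can be sent with at most $B+2$ bits per step.

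\begin{lem}[three layers]\label{lem:layers}
\begin{enumerate}[(i)]
\item For $\rho>0$, the \emph{base layer} sends at each time $t$ a point of $K$ within $\rho$ of $f(x_t)$. It has cost $\lceil\log r(1,\rho)\rceil$ and gives resolution $2\rho+2\delta$ at all lengths $\ell\ge1$.
\item For $\rho>0$ and a power of two $T$, there is a \emph{prediction layer} $(T,\rho)$ of cost $\lceil\log r(T,\rho)\rceil/T$ that gives resolution $2\rho+2\delta L^{2T}$ at all lengths $\ell\ge2T$.
\item For $\theta>0$ and all small $\eps>0$, there is a \emph{tracking layer}, of cost independent of $\eps$, that gives resolution $\eps$ at all lengths $\ell\ge\theta\Lambda$. \hfill$\Box$
\end{enumerate}
\end{lem}

The prediction layer is the usual block code, see \cite{mp16,ky}. The tracking layer restarts the box iteration of \cite{lm,chong} periodically. For smooth plants, a prediction layer reaches exponential precision at a cost close to $h$. This is a consequence of Yomdin's theory \cite{yomdin,gromov}, used as in \cite{buzzi}.

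\begin{lem}[smooth plants]\label{lem:yomdin}
If $f$ is smooth and $\eta>0$, there is $\zeta\in(0,1)$ such that $\lceil\log r(T,2^{-\zeta T})\rceil\le(h+\eta)T$ for all large $T$. \hfill$\Box$
\end{lem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Data rate bounds}\label{sec:bounds}
All lower bounds come from one inequality. Call $\lambda>0$ a \emph{prediction exponent} of an invariant measure $\mu$ if, for every $\rho>0$, the $\mu$-measure of the set of $x$ for which some $y\in K$ satisfies
\[
|y-x|\le2^{1-\lambda k},\qquad |f^k(y)-f^k(x)|>\rho
\]
tends to $0$ as $k\to\infty$. Every $\lambda>\log L$ is one.

\begin{prop}[Repetition bound]\label{prop:conv}
Let $\beta$ satisfy Assumption \ref{as:beta}, let $\lambda$ be a prediction exponent of $\mu$, and let $0<h'<h_\mu$. For every sufficiently large integer $k_0$, the sequence
\begin{equation}\label{eq:kj}
k_{j+1}=k_j+1+G(\lambda k_j+1)
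\end{equation}
has the following property. For all $J\ge2$ and $0\le\eps\le2^{-\lambda k_J-1}$,
\[
R(\beta,\eps)\ge(J-1)h'.
\]
\hfill$\Box$
\end{prop}

\begin{thm}[Finite rates]\label{thm:zero}
\begin{enumerate}[(i)]
\item If $h>0$, then every profile satisfies $R(\beta,0)=\infty$ and $R(\beta,\eps)\to\infty$ as $\eps\to0$.
\item If $h=0$, then some profile satisfies $R(\beta,0)\le2$ and $R(\beta,\eps)=O(1)$ as $\eps\to0$. \hfill$\Box$
\end{enumerate}
\end{thm}

\begin{thm}[Subexponential profiles]\label{thm:sub}
Let $\beta$ be subexponential and satisfy Assumption \ref{as:beta}. If $f$ is smooth, then
\begin{equation}\label{eq:main}
\lim_{\eps\to0}\frac{R(\beta,\eps)}{N_\beta(\eps)}=h .
\end{equation}
Without smoothness, the lower limit is still at least $h$. \hfill$\Box$
\end{thm}

For exponential profiles the speed of expansion enters the constant. We compute it when all expanding directions share one speed.

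\begin{assum}\label{as:hyp}
There are a continuous $\varphi:K\to(0,\infty)$, constants $\sigma>0$ and $C_0\ge1$, and functions $e_u,e_s:K\times K\to[0,\infty)$ such that $e:=\max\{e_u,e_s\}$ satisfies $|x-y|/C_0\le e(x,y)\le C_0|x-y|$ and, uniformly as $|x-y|\to0$,
\begin{align*}
e_u(f(x),f(y))&=2^{\varphi(x)}e_u(x,y)+o(|x-y|),\\
e_s(f(x),f(y))&\le2^{-\sigma}e_s(x,y)+o(|x-y|).
\end{align*}
\end{assum}

A $C^1$ conformal expanding map satisfies this with $e_s=0$, $\varphi=\log\|Df\|$ and any $\sigma$. A hyperbolic set of a $C^1$ diffeomorphism with one unstable direction satisfies it for any $\sigma$ below the uniform contraction exponent. There $e_u$ and $e_s$ are the adapted norms of the unstable and stable components of $y-x$ at $x$. We write $\lambda_\mu:=\int\varphi\,d\mu$ and
\[
\Gamma(\alpha):=\sup_{\mu\in\mathcal E}\frac{h_\mu}{\log(1+\lambda_\mu/\alpha)}.
\]

\begin{thm}[Exponential profiles]\label{thm:exp}
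Let $\beta(t)=c2^{-\alpha t}$ with $\alpha>0$ and $c\ge\Delta$.
\begin{enumerate}[(i)]
\item As $\eps\to0$, all limit points of $R(\beta,\eps)/\log\log(1/\eps)$ lie in the interval
\[
\Big[\frac{h}{\log(1+\alpha^{-1}\log L)},\ n(\log L+4\alpha)\Big].
\]
\item If Assumption \ref{as:hyp} holds and $\alpha<\sigma$, then
\[
\lim_{\eps\to0}\frac{R(\beta,\eps)}{\log\log(1/\eps)}=\Gamma(\alpha).
\]
\hfill$\Box$
\end{enumerate}
\end{thm}

For example, the doubling map of the circle has $\Gamma(\alpha)=1/\log(1+1/\alpha)$. For a hyperbolic automorphism of the two-torus, (ii) applies when $\alpha<h$ and gives $h/\log(1+h/\alpha)$. Table \ref{tab} collects the main cases.

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l||l|l|}
\hline
$\beta(t)$ & Plant & $R(\beta,\eps)$\\ \hline\hline
$c(1+t)^{-p}$ & smooth & $(h+o(1))\log^*(1/\eps)$\\ \hline
$c2^{-t^\kappa}$, $\kappa<1$ & smooth & $(h+o(1))\frac{\log\log\log(1/\eps)}{\log(1/\kappa)}$\\ \hline
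$c2^{-\alpha t}$ & $h>0$ & $\Theta(\log\log(1/\eps))$\\ \hline
$c2^{-\alpha t}$, $\alpha<\sigma$ & Assumption \ref{as:hyp} & $(\Gamma(\alpha)+o(1))\log\log(1/\eps)$\\ \hline
\end{tabular}
\caption{Minimal data rates as $\eps\to0$}\label{tab}
\end{table}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Robust state estimation at the optimal rate}\label{sec:algo}
Layers suffice for every upper bound except that of Theorem \ref{thm:exp}(ii), whose hypotheses we now adopt. To reach $\Gamma(\alpha)$ the encoder must adapt to the orbit. Where expansion is fast, an orbit segment may need a longer description, but it can be repeated less often.

Let $\varphi_-$ and $\varphi_+$ be the minimum and maximum of $\varphi$. Fix $0<\eta\le\varphi_-/18$ and $M=2^m$, with $m$ an integer so large that
\begin{equation}\label{eq:M}
\eta M\ge3\alpha+2\varphi_+,\quad (1+\tfrac{\varphi_+}{\alpha})(M^2+1)+1\le M^3 .
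\end{equation}
The parameters $\rho,\rho_0,\theta>0$ and the integer $b_0\ge1$ are fixed in the proof. Put $k_{\max}:=2\alpha\theta\Lambda/\varphi_-+1$.

There is one \emph{band} for each $T=M^b$ with $b\ge b_0$ and $MT\le k_{\max}$. It supplies the states that lie between $MT$ and $M^2T$ steps ahead. Within a band, blocks of length $T$ are called \emph{chunks}, and chunk $i$ is $[iT,(i+1)T)$. Blocks of length $M^4T$ are called \emph{frames}, and the first $M^3$ chunks of a frame form its \emph{margin}. For each multiple $\bar\lambda$ of $\eta$ in $(0,\varphi_++\eta]$, fix a maximal $(T,\rho)$-separated subset $E(T,\bar\lambda)$ of $\{x\in K:S_T\varphi(x)\le\bar\lambda T\}$.

\begin{algorithm}
\caption{Encoder for the band with chunk length $T$}\label{alg}
\begin{algorithmic}[1]
\State At the first time $a$ of each frame, predict the orbit $f^{u-a}(x_a)$ over the frame. Call the frame \emph{regular} if the predicted mean of $\varphi$ on every chunk is within $3\eta$ of the predicted mean on the frame.
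\State Call a chunk \emph{good} if it lies in a regular frame, outside the margin. For a good chunk let $\bar\varphi$ be the predicted mean on its frame. For any other chunk let $\bar\varphi:=\varphi_-$.
\State For chunk $i$ put $\lambda:=\bar\varphi-9\eta$ and $\gamma:=1+\lambda/\alpha$. Schedule a packet about it in each chunk $i-p_j\ge0$, where $p_j:=\lceil M\gamma^j\rceil$ and $j$ runs from $1$ to the first index with $M\gamma^j\ge M^2+1$.
\State To form this packet at time $a'=(i-p_j)T$, compute $w:=f^{p_jT}(x_{a'})$ and the least $\bar\lambda$ with $S_T\varphi(w)\le\bar\lambda T$. The packet lists $p_j$, $\bar\lambda$ and the index of a point of $E(T,\bar\lambda)$ whose orbit is within $\rho$ of that of $w$ for $T$ steps.
\State The message of a chunk lists the packets scheduled in it, each preceded by a bit $1$, and ends with a bit $0$.
\end{algorithmic}
\end{algorithm}

By \eqref{eq:M}, $p_j\le M^3$. Packets about a chunk outside the margin are thus sent within its frame, while the schedule of a margin chunk is known in advance. Hence the algorithm is causal.

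\begin{prop}\label{prop:alg}
Under the hypotheses of Theorem \ref{thm:exp}(ii), let $\Gamma'>\Gamma(\alpha)$. The parameters can be chosen so that, for all small $\eps>0$, the bands, a base layer with precision $\rho_0$ and a tracking layer with parameter $\theta$ yield a $(\beta,\eps)$-scheme of rate at most $\Gamma'\log\Lambda+O(1)$. \hfill$\Box$
\end{prop}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and future work}\label{sec:conclude}
If a Lipschitz plant has positive entropy and the channel has no feedback, no finite capacity supports incrementally stable observers with a fixed profile at every accuracy. We determined the growth of the rate to leading order for smooth plants with log-convex subexponential profiles, and for exponential profiles under Assumption \ref{as:hyp} with $\alpha<\sigma$. For other positive-entropy plants with exponential profiles we obtained the order but not the constant. With several expansion speeds, the order of urgency among digits changes over time, and joint coding might help. It also remains to find the weakest regularity under which \eqref{eq:main} holds.

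%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\subsection{Proof of Lemma \ref{lem:iter}}
By convexity, $G(k)/(k-g(0))$ is non-decreasing. Hence $A\,G(k)\le G(2Ak)$ for $A\ge1$ and $k>3|g(0)|$. This allows constants to be moved inside iterates of $G$. By induction on $p$, there are constants $C_p$ such that, for large $j$,
\[
G^p(k_j/C_p)\le k_{j+p}\le G^p(C_pk_j).
\]
Since $G(k)/k\to\infty$, it follows that $G^{p-1}(k_j)\le k_{j+p}\le G^{p+1}(k_j)$ for large $j$. The function $\nu$ is non-decreasing, and $\nu(G(k))=\nu(k)+1$ for large $k$. So $\nu(k_{j+p})-\nu(k_j)\in[p-1,p+1]$ for large $j$. As $p$ is arbitrary, $\nu(k_j)/j\to1$.

If $k_j\le c\Lambda<k_{j+1}$, then $\nu(k_j)\le\nu(c\Lambda)\le\nu(k_{j+1})$. Finally, $g(\Lambda)\le c\Lambda\le G(\Lambda)$ for large $\Lambda$, so $|\nu(c\Lambda)-\nu(\Lambda)|\le1$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:obs}}
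For a word $w$, let $X(w)$ be the closure of the set of states $x_t$, over all solutions and all $t\ge|w|$ with $q_{[t-|w|,t)}=w$. For the empty word this set is $K$. The diameter of $X(w)$ is at most $\beta(|w|)+\eps$, and $X(w)\subseteq X(w')$ when $w'$ is a suffix of $w$.

Let $Z$ be the set of left-infinite words, and let $\mathcal F$ append the received symbol. As $w$ ranges over the finite suffixes of $z$, the nonempty sets $X(w)$ are compact and nested. Let $\mathcal G(z)$ be a point common to them. After a restart at time $s$, the word $w=q_{[s,t)}$ is a suffix of $z_t$. Both $x_t$ and $\mathcal G(z_t)$ lie in $X(w)$, which gives \eqref{eq:goal}. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:mux}}
At each step, fill $B$ bit positions with unsent bits from the messages of the blocks containing that step, shorter blocks first, and pad with zeros. If $m_I$ were unfinished at the end of $I$, all $B|I|$ positions of $I$ would have been used by blocks $I'\subseteq I$, contradicting \eqref{eq:load}. So $m_I$ occupies the first $|m_I|$ positions of $I$ left free by its proper sub-blocks. Given the location of $I$ and the word $q_I$, the messages of all $I'\subseteq I$ can be read in order of increasing block length, because the codes are prefix-free.

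The remaining bit at step $t$ is the parity of the exponent of $2$ in $t+1$. It equals $0$ when $t+1$ is odd and $1$ when $t+1\equiv2 \pmod 4$. Four consecutive bits therefore reveal the parity of $t$. The bits with $t+1$ even form the complement of the original sequence. By induction, $2T$ consecutive bits reveal $t$ modulo $T$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:layers}}
Part (i) is immediate from \eqref{eq:sys}.

\underline{Proof of (ii)}: The message of $[a,a+T)$ names a point $y$ of a minimal $(T,\rho)$-spanning set that approximates $f^T(x_a)$. A window $[s,t)$ of length at least $2T$ contains the block with $a+T\le t<a+2T$, and its word determines $y$ and $t-a$. By \eqref{eq:drift}, $x_t$ is within $\rho+\delta L^{2T}$ of $f^{t-a-T}(y)$.

\underline{Proof of (iii)}: Take a power of two $T\in(\theta\Lambda/4,\theta\Lambda/2]$, put $A:=\lceil8/\theta\rceil$, and fix an integer $D\ge2^{A+1}L$. A \emph{run} starts at each multiple $a$ of $T$ and lasts $2T$ steps. It maintains a cube of radius $\rho_i$ containing $x_{a+i}$, beginning with a fixed cube of radius $\Delta/2$ that contains $K$.

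At time $a+i$, the run splits its cube into $D^n$ equal cubes and names one that contains the state. Let $y$ be a point of $K$ in that cube, chosen by a fixed rule. Since $|x_{a+i}-y|\le2\rho_i/D$, the next cube can be centred at $f(y)$ with radius $\rho_{i+1}=2^{-A}\rho_i+\delta$. Thus $2\rho_i\le2^{-Ai}\Delta+4\delta$.

At most two runs are active at a time, so the cost is $2\lceil n\log D\rceil$. A window $[s,t)$ of length at least $\theta\Lambda\ge2T$ contains a start $a$ with $T\le t-a<2T$. Its word determines the cube of that run at time $t$. The diameter of this cube is at most $\Delta\eps^2+4\delta\le\eps$ for small $\eps$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:yomdin}}
Call a map on $[0,1]^n$ \emph{$d$-bounded} if it is $C^d$ and its derivatives of orders $1,\dots,d$ have norm at most $1$. We use the reparametrisation lemma of Yomdin and Gromov \cite{yomdin}, \cite[Sec.~3]{gromov}:

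\emph{There is a constant $c(n,d)$ with the following property. If $\Psi:[0,1]^n\to\mathbb R^n$ is $C^d$ and $\|D^d\Psi\|\le A$ with $A\ge1$, then $\Psi^{-1}([-1,1]^n)$ is covered by the images of at most $c(n,d)A^{n/d}$ maps $\tau:[0,1]^n\to[0,1]^n$ such that $\tau$ and $\Psi\circ\tau$ are $d$-bounded.}

Extend $f$ to a compactly supported $C^\infty$ map of $\mathbb R^n$, with Lipschitz constant $L_0\ge L$. Fix integers $d,p\ge1$ and put $F:=f^p$. Choose $\rho\in(0,1]$ so small that the maps $F_y(v):=(F(y+\rho v)-F(y))/\rho$ have derivatives of orders $1,\dots,d$ bounded by $L_0^p$, for all $y$. For $y\in K$ define
\begin{align*}
\Psi_i(v)&:=(F^i(y+\rho v)-F^i(y))/\rho,\\
V_k&:=\{v:|\Psi_i(v)|\le1\text{ for }0\le i\le k\}.
\end{align*}
We claim that $V_k$ is covered by the images of at most $2^n(c'L_0^{pn/d})^k$ maps $\pi:[0,1]^n\to\mathbb R^n$, where $c'=c'(n,d)$, such that $\Psi_k\circ\pi$ is $d$-bounded and $\Psi_i\circ\pi$ is $1$-Lipschitz for all $i\le k$. For $k=0$, use $2^n$ translations. For the inductive step, the chain rule bounds the $d$-th derivative of $\Psi_{k+1}\circ\pi=F_{F^k(y)}\circ\Psi_k\circ\pi$ by $c''(n,d)L_0^p$. Apply the reparametrisation lemma to this map and replace $\pi$ by the maps $\pi\circ\tau$. This proves the claim.

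Let $k:=\lfloor(T-1)/p\rfloor$, and let $y$ range over a minimal $(T,\rho)$-spanning set. The sets $y+\rho V_k$ cover $K$. Split the domain of each $\pi$ into $\lceil2^{\zeta T}L^p\rceil^n$ equal cubes. Two points of $K$ in the image of one such cube under $y+\rho\pi$ have orbits within $2^{-\zeta T}$ of each other for $T$ steps. Picking a point of $K$ from each image that meets $K$ gives
\[
\limsup_{T\to\infty}\frac{\log r(T,2^{-\zeta T})}{T}
\le h+\frac{\log c'}{p}+\frac{n\log L_0}{d}+n\zeta .
\]
Choose $d$ large, then $p$ large, and $\zeta$ small. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:conv}}
Fix a $(\beta,\eps)$-scheme. Let $x_0$ have law $\mu$, and let $x_t=f^t(x_0)$. Take a finite partition with $\mu$-null boundaries and entropy rate $h''>h'$. Let $\xi_u$ be the cell containing $x_u$, and put $Y_u:=(\xi_0,\dots,\xi_{u-1})$. By stationarity, $\HH(\xi_u\mid Y_u)\ge h''$. Write $W(a):=a+1+G(\lambda a+1)$, so that $k_{j+1}=W(k_j)$.

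\underline{Step 1: windows that predict $\xi_u$.} Let $k_0\le a$ and $W(a)\le k_J\le u$. Consider the window
\begin{equation}\label{eq:win}
I=\{t: a<u-t\le W(a)\}=[u-\lfloor W(a)\rfloor,\,u-k),
\end{equation}
where $k:=\lfloor a\rfloor\ge k_0$. Its length exceeds $G(\lambda a+1)$, so $\beta(|I|)+\eps\le2^{-\lambda a}$. Start the observer from a fixed state at the beginning of $I$, and let $y$ be a point of $K$ nearest to its output at time $u-k$. Then $y$ is a function of $q_I$, and $|y-x_{u-k}|\le2^{1-\lambda k}$.

Guess $\xi_u$ to be the cell of $f^k(y)$. For any $\rho>0$, the guess can fail only if $|f^k(y)-x_u|>\rho$ or $x_u$ is within $\rho$ of another cell. The second event has small probability for small $\rho$, since the boundaries are null. The first then has small probability for large $k_0$, since $\lambda$ is a prediction exponent. By Fano's inequality, $\HH(\xi_u\mid q_I)\le h''-h'$ once $k_0$ exceeds a threshold that does not depend on the scheme, on $\eps$ or on $J$. Therefore
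\begin{equation}\label{eq:gain}
\II(q_I;\xi_u\mid Y_u)\ge\HH(\xi_u\mid Y_u)-\HH(\xi_u\mid q_I)\ge h'.
\end{equation}

\underline{Step 2: a concave time scale.} Define $\psi_0:\mathbb R\to\mathbb R$ by $\psi_0(k):=(k-k_0)/(k_1-k_0)$ for $k\le k_1$, and by $\psi_0(W(a)):=\psi_0(a)+1$ for $a\ge k_0$. It is continuous and strictly increasing, with $\psi_0(k_j)=j$. The function $W^{-1}$ is increasing and concave, with slope at most $1$. Hence $\psi_0$ is concave on $[k_1,k_2]$, and its slope does not increase at $k_1$. So it is concave on $(-\infty,k_2]$. The relation $\psi_0=1+\psi_0\circ W^{-1}$ now gives concavity on each $[k_j,k_{j+2}]$ by induction, and thus on $\mathbb R$. Put $\psi:=\min\{\psi_0,J\}$, which is concave and non-decreasing.

\underline{Step 3: comparison of random partitions.} Fix a horizon $N$ and let $U$ be uniform on $(0,1)$. Let $\Pi_u$ be the partition of $[0,N)$ into the level sets of $t\mapsto\lfloor U-\psi(u-t)\rfloor$. These sets are intervals. For a finite-valued random variable $Y$ that is a function of $x_0$, put
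\[
\Phi_u(Y):=\mathbb E_U\sum_{I\in\Pi_u}\HH(q_I\mid Y)\in[0,N\log|Q|].
\]
For $s<t$ let $c_{st}:=\II(q_s;q_t\mid q_{(s,t)},Y)\ge0$. Two applications of the chain rule show that every interval $I$ satisfies
\[
\HH(q_I\mid Y)=\sum_{t\in I}\HH(q_t\mid Y)-\sum_{s,t\in I,\ s<t}c_{st}.
\]
The times $s<t$ lie in the same element of $\Pi_u$ with probability
\[
P_u(s,t):=\max\{0,\,1-\psi(u-s)+\psi(u-t)\}.
\]
Hence
\[
\Phi_u(Y)=\sum_{t<N}\HH(q_t\mid Y)-\sum_{s<t<N}P_u(s,t)\,c_{st}.
\]
Since $\psi$ is concave, $P_u(s,t)$ is non-decreasing in $u$. We conclude that
\begin{equation}\label{eq:mono}
\Phi_{u+1}(Y)\le\Phi_u(Y).
\end{equation}

\underline{Step 4: telescoping.} Let $k_J\le u<N$. For $i=0,\dots,J-2$, the set $\{t: i+U<\psi(u-t)\le i+1+U\}$ belongs to $\Pi_u$. It has the form \eqref{eq:win} with $a=\psi_0^{-1}(i+U)$. By \eqref{eq:gain} and the non-negativity of mutual information,
\begin{align*}
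\Phi_u(Y_u)-\Phi_u(Y_{u+1})&=\mathbb E_U\sum_{I\in\Pi_u}\II(q_I;\xi_u\mid Y_u)\\
&\ge(J-1)h'.
\end{align*}
With \eqref{eq:mono}, this gives $\Phi_u(Y_u)-\Phi_{u+1}(Y_{u+1})\ge(J-1)h'$. Summing over $u$ yields $N\log|Q|\ge(N-\lceil k_J\rceil)(J-1)h'$. Let $N\to\infty$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:zero}}
\underline{Proof of (i)}: Choose times $0=s_0<s_1<\cdots$ with non-decreasing gaps and $g(s_j)\ge g(0)+j$. Let $\tilde g$ be the piecewise linear function with $\tilde g(s_j)=g(0)+j-1$. It is concave, and $\tilde g\le g$. So $\tilde\beta:=2^{-\tilde g}\ge\beta$ satisfies Assumption \ref{as:beta}, and $R(\beta,\eps)\ge R(\tilde\beta,\eps)$. Apply Proposition \ref{prop:conv} to $\tilde\beta$, with $h_\mu>0$, $\lambda>\log L$ and $J$ arbitrarily large.

\underline{Proof of (ii)}: As $h=0$, there are powers of two $T_1<T_2<\cdots$ such that the prediction layer $(T_j,2^{-j})$ costs at most $2^{-j}$. All these layers together fit in two bits per step, by Lemma \ref{lem:mux}. Put $\beta(\ell):=\Delta+2$ for $\ell<2T_1$, and $\beta(\ell):=2^{1-j}+2^{-\ell}$ for $2T_j\le\ell<2T_{j+1}$. In the latter range the resolution is $2^{1-j}+2\delta L^\ell$.

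If $\eps=0$, then $\delta=0$ and Lemma \ref{lem:obs} applies. If $\eps>0$, let $\theta:=1/\log(2L)$. Then $2\delta L^\ell\le2^{-\ell}$ for $\ell\le\theta\Lambda$, and a tracking layer handles all larger $\ell$ at bounded cost. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:sub}}
\underline{Lower bound}: We may assume $h>0$. Take $\lambda>\log L$ and $0<h'<h_\mu$. The sequence \eqref{eq:kj} satisfies the hypothesis of Lemma \ref{lem:iter}. So the largest $J$ with $k_J\le\Lambda/(2\lambda)$ is $(1+o(1))N_\beta(\eps)$. Proposition \ref{prop:conv} applies to this $J$ for small $\eps$, and $h'$ can be taken arbitrarily close to $h$.

\underline{Upper bound}: Fix $\eta>0$, take $\zeta$ from Lemma \ref{lem:yomdin}, and let $\theta:=1/\log(2L)$. Let $T_0$ be a large power of two, and let $T_{j+1}$ be the largest power of two not exceeding $G(\zeta T_j-2)/2$. For large $T_0$ this sequence increases and satisfies the hypothesis of Lemma \ref{lem:iter}.

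Use the prediction layers $(T_j,2^{-\zeta T_j})$ with $2T_j\le\theta\Lambda$. There are $(1+o(1))N_\beta(\eps)$ of them, and each costs at most $h+\eta$. For these layers $\delta L^{2T_j}\le2^{-2T_j}\le2^{-\zeta T_j}$. If $2T_j\le\ell<2T_{j+1}$ and $\ell<\theta\Lambda$, the resolution at length $\ell$ is therefore
\[
2^{2-\zeta T_j}\le\beta(2T_{j+1})\le\beta(\ell).
\]
A base layer with $\rho=\beta(2T_0)/2$ handles $\ell<2T_0$, and a tracking layer handles $\ell\ge\theta\Lambda$. Both have bounded cost. Lemmas \ref{lem:obs} and \ref{lem:mux} give $R(\beta,\eps)\le(h+\eta+o(1))N_\beta(\eps)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:exp}}
\underline{Lower bounds}: Here \eqref{eq:kj} reads $k_{j+1}=(1+\lambda/\alpha)k_j+\mathrm{const}$, so $k_j=O((1+\lambda/\alpha)^j)$. For every prediction exponent $\lambda$ of $\mu$, Proposition \ref{prop:conv} gives
\begin{equation}\label{eq:lowexp}
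\liminf_{\eps\to0}\frac{R(\beta,\eps)}{\log\Lambda}\ge\frac{h_\mu}{\log(1+\lambda/\alpha)}.
\end{equation}
Letting $\lambda\downarrow\log L$ and taking the supremum over $\mu$ proves the lower bound in (i).

For (ii), let $\mu\in\mathcal E$ and $\lambda=\lambda_\mu+3\eta$ with $\eta>0$. Assumption \ref{as:hyp} gives $e(f(x),f(y))\le2^{\varphi(x)+\eta}e(x,y)$ for close points. By the ergodic theorem, $S_k\varphi(x)\le(\lambda_\mu+\eta)k$ outside a set whose measure tends to $0$. Take such an $x$, a large $k$, and $|y-x|\le2^{1-\lambda k}$. Since $\varphi>0$, induction on $j\le k$ gives
\[
e(f^j(x),f^j(y))\le2^{S_j\varphi(x)+\eta j}e(x,y)\le2C_02^{-\eta k}.
\]
So $\lambda$ is a prediction exponent. Let $\eta\to0$ in \eqref{eq:lowexp} and take the supremum over $\mu$.

\underline{Upper bounds}: For (i), let $\theta:=\min\{1/(2\log L),1/(8\alpha)\}$. Use the prediction layers $(T,\beta(4T)/4)$ for all powers of two with $2T\le\theta\Lambda$. For small $\eps$ we have $\delta L^{2T}\le\sqrt\eps\le\beta(4T)/4$. The resolution is thus $\beta(4T)\le\beta(\ell)$ for $2T\le\ell<4T$. A base layer handles $\ell=1$, and a tracking layer handles $\ell\ge\theta\Lambda$. Since $r(T,\rho)\le\lceil\Delta L^T/\rho\rceil^n$, the layer with block length $T$ costs at most $n(\log L+4\alpha)+O(1/T)$. There are at most $\log\Lambda$ such layers.

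The upper bound in (ii) is Proposition \ref{prop:alg}. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:alg}}
Write $\Gamma=\Gamma(\alpha)$ and $\chi(y):=\Gamma\log(1+y/\alpha)$.

\underline{Step 1: choice of $\rho$.} Choose $\rho$ so small that $6C_0^22^\alpha\rho\le c/2$ and that $|x-y|\le6\rho$ implies $|\varphi(x)-\varphi(y)|\le\eta$ and
\begin{align*}
e_s(f(x),f(y))&\le2^{-\alpha}e(x,y),\\
e_u(f(x),f(y))&\ge2^{\varphi(x)-\eta}e(x,y)\quad\text{if }e_u\ge e_s\text{ at }(x,y).
\end{align*}
This is possible because $\alpha<\sigma$. For such pairs, the property $e_u\ge e_s$ passes to the image pair.

Consider two undisturbed orbits $y_k,y_k'$ that are within $6\rho$ for $-\ell<k\le k_*$, where $\ell\ge1$ and $k_*\ge0$. If $e_u\ge e_s$ at $k=0$, then $e$ grows by a factor of at least $2^{\varphi(y_k)-\eta}$ at each later step. Otherwise $e=e_s$ at all $k\le0$, and $e$ shrinks by $2^{-\alpha}$ at each of the $\ell-1$ earlier steps. In both cases,
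\begin{equation}\label{eq:cone}
\sum_{k=0}^{k_*-1}(\varphi(y_k)-\eta)\ge\alpha\ell\ \Longrightarrow\ |y_0-y_0'|\le\frac{\beta(\ell)}2 .
\end{equation}

\underline{Step 2: packet lengths and the other parameters.} Let $\kappa:=\chi'(\bar\lambda)\ge0$. For $\mu\in\mathcal E$, the definition of $\Gamma$ and the concavity of $\chi$ give
\[
h_\mu-\kappa\lambda_\mu\le\chi(\lambda_\mu)-\kappa\lambda_\mu\le\chi(\bar\lambda)-\kappa\bar\lambda .
\]
Apply \eqref{eq:vp} with $\omega=-\kappa\varphi$ and $E_T=E(T,\bar\lambda)$. Each term of the sum is at least $2^{-\kappa\bar\lambda T}$, so $\log|E(T,\bar\lambda)|\le(\chi(\bar\lambda)+\eta)T$ for large $T$. The other fields of a packet have bounded length, and $\bar\lambda$ takes finitely many values. We fix $b_0$ so that in every band each packet, with its leading bit, has length at most
\begin{equation}\label{eq:packet}
(\chi(\bar\lambda)+2\eta)T .
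\end{equation}

Put $k_{\min}:=M^{b_0+1}$ and $\rho_0:=\rho L^{-k_{\min}}$. Choose $\theta\le1/(4\alpha)$ so that $\theta\Lambda+M^3k_{\max}\le\Lambda/(2\log L)$ for small $\eps$. By \eqref{eq:drift}, every prediction over at most $\theta\Lambda+M^3k_{\max}$ steps has error at most $\sqrt\eps$, which we may assume is at most $\rho$. This includes all predictions in Algorithm \ref{alg}. Thus predicted and actual values of $\varphi$ differ by at most $\eta$, and a packet locates every state in its target chunk within $2\rho$.

\underline{Step 3: resolution.} The tracking layer handles $\ell\ge\theta\Lambda$. Take a solution $x$ and a window $[t-\ell,t)$ with $1\le\ell<\theta\Lambda$. Let $k_*$ be the least integer with
\[
\textstyle\sum_{k=0}^{k_*-1}(\varphi(x_{t+k})-2\eta)\ge\alpha\ell .
\]
Then $k_*\le k_{\max}$. We claim that the word of the window locates $x_{t+k}$ within $2\rho$ for all $-\ell<k\le k_*$. For $k<k_{\min}$ and small $\eps$, the base layer does so.

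For $k_{\min}\le k\le k_*$, take the band with $MT\le k<M^2T$. Let $i$ be the chunk containing $u:=t+k$, with parameters $\bar\varphi,\lambda,\gamma$. If this chunk is good, then $[t,u)$ lies in its frame, where all actual chunk means of $\varphi$ are within $4\eta$ of $\bar\varphi$. By \eqref{eq:M},
\[
\textstyle\sum_{v\in[t,u)}\varphi(x_v)\ge(\bar\varphi-4\eta)(k-2T)\ge(\bar\varphi-5\eta)k .
\]
If the chunk is not good, the same lower bound holds because $\bar\varphi=\varphi_-$. On the other hand, the minimality of $k_*$ bounds this sum by $\alpha\ell+\varphi_++2\eta k\le\alpha\ell+3\eta k$. So $\alpha\ell\ge(\lambda+\eta)k$, and \eqref{eq:M} gives
\begin{equation}\label{eq:fit}
\ell\ge(\gamma-1)k+(\gamma+2)T .
\end{equation}

Let $j$ be the first index with $M\gamma^j\ge k/T+1$. It lies in the range of line 3 of the algorithm, and
\[
k/T+1\le p_j\le\gamma(k/T+1)+1 .
\]
The left inequality shows that chunk $i-p_j$ ends by time $t$. The right one shows that it starts after $u-\gamma k-(\gamma+2)T$, which is at least $t-\ell$ by \eqref{eq:fit}. So this chunk lies in the window. As $\ell\ge2T$, Lemma \ref{lem:mux} recovers its packet about chunk $i$, together with the position of chunk $i$ relative to $t$. The claim follows.

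If a solution $x'$ produces the same word on $[t'-\ell,t')$, the same messages describe it. Hence $|x_{t+k}-x'_{t'+k}|\le4\rho$ for $-\ell<k\le k_*$. The undisturbed orbits starting at $x_{t-\ell+1}$ and $x'_{t'-\ell+1}$ stay within $\sqrt\eps$ of the two solutions over this range. They are thus within $6\rho$ of each other and satisfy the premise of \eqref{eq:cone}. Since $\beta(\ell)\ge c\eps^{1/4}$, for small $\eps$ we obtain
\[
|x_t-x'_{t'}|\le\beta(\ell)/2+2\sqrt\eps\le\beta(\ell).
\]

\underline{Step 4: the load condition \eqref{eq:load}.} In this step the constants in $O(\cdot)$ depend only on $\alpha,\varphi_\pm,\Gamma$. The constants $C_1,C_2$ may also depend on the parameters, but not on $\eps$.

A chunk carries packets about at most $M^3$ chunks, and a repeated value of $p_j$ is used only once. So each band produces at most $C_1$ bits per step on every chunk. We need a better bound on regular frames.

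Since $\varphi_-/2\le\lambda\le\varphi_+$, each chunk is the target of at most $m/\log\gamma+O(1)$ packets. For a good chunk, $S_T\varphi(w)\le(\bar\varphi+5\eta)T$ in line 4, so $\bar\lambda\le\lambda+15\eta$. By \eqref{eq:packet}, each of its packets has length at most $(\Gamma\log\gamma+O(\eta))T$. Its packets therefore total at most $m(\Gamma+O(\eta+1/m))T$ bits. For any other chunk the total is $O(mT)$.

The packets sent during a regular frame concern its good chunks and at most $2M^3$ margin chunks, of this frame or the next. The frame has $M^4$ chunks. Its messages thus average at most
\begin{equation}\label{eq:reg}
m\,(\Gamma+O(\eta+1/m))
\end{equation}
bits per step.

Now fix a block $I$ and a solution. For $M^b\le|I|$, let $A_b:I\to\mathbb R$ assign to each time the mean of $\varphi(x_v)$ over the block of length $M^b$ containing it. These functions are orthogonal projections of one vector onto nested subspaces of $\ell^2(I)$. Summing over $b$ with $M^{b+4}\le|I|$,
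\begin{align*}
\sum_b\|A_b-A_{b+4}\|^2&=\sum_b\big(\|A_b\|^2-\|A_{b+4}\|^2\big)\\
&\le4\varphi_+^2|I| .
\end{align*}
An irregular frame of band $b$ contains a chunk on which $|A_b-A_{b+4}|>\eta$. It thus contributes at least $\eta^2M^{-4}$ times its length to the left side. So the irregular frames in $I$, taken over \emph{all} bands, have total length at most $4\varphi_+^2M^4\eta^{-2}|I|$.

Bands with $T>|I|$ do not enter \eqref{eq:load}. At most four bands have $T\le|I|<M^4T$, and each contributes at most $C_1|I|$. For each of the remaining bands, of which there are at most $(\log\Lambda)/m$, the block $I$ is a union of frames. Use \eqref{eq:reg} on the regular frames and the bound $C_1$ on the irregular ones, and add the base and tracking layers. Then \eqref{eq:load} holds with
\[
B\le(\Gamma+O(\eta+1/m))\log\Lambda+C_2 .
\]
For $\eta$ small and $m$ large, the coefficient is below $\Gamma'$. Lemmas \ref{lem:obs} and \ref{lem:mux} complete the proof. \hfill$\Box$

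\end{document}
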